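# Stability of IPM-Based Bayesian Experimental Design: A Short Proof and a Corrected Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimal experimental design can score an experiment by the expected distance from prior to posterior in an integral probability metric (IPM). The main stability theorem of Wu, Liang and Yang (2026) bounds the change in this utility linearly by the IPM distance between two priors. We derive this linear bound, under the same hypotheses, from a three-term identity for covariances. The proof needs no anchoring lemma and never compares two posteriors. One term of our constant differs from the published one, and a change is unavoidable: with the published constant, the theorem is false for the 1-Wasserstein distance, Maximum Mean Discrepancy and Energy Distance. Our constant cannot be reduced by any universal factor. Whenever the anchoring step of the original proof is valid, our argument also gives the published bound, with one of its terms removed. The companion theorem on likelihood perturbations follows in one line, with a sharper weight.

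## 1 Introduction

Bayesian optimal experimental design (BOED) ranks experiments by how much they are expected to change a prior belief (Lindley, 1956). Classically, the change is measured by the Kullback–Leibler divergence. Wu et al. (2026), abbreviated WLY below, measure it by an IPM $\gamma_{\mathcal F}$ and study the utility

$$
U=\int_{\mathcal Y}\gamma_{\mathcal F}(\mu,\mu^y)\,p(y)\,dy ,
$$

where $\mu$ is the prior, $\mu^y$ the posterior and $p(y)$ the evidence.

In computations, $\mu$ is usually replaced by an approximation $\tilde\mu$, with utility $\tilde U$. The main stability result of WLY, their Theorem 4.2, asserts that

$$
|U-\tilde U|\le \bar K\,\gamma_{\mathcal F}(\mu,\tilde\mu),
\qquad
\bar K=1+\int_{\mathcal Y}\big(C_L(y)+2C_E(y)D(y)\big)\,dy. \tag{1}
$$

Here $C_L$ and $C_E$ measure the regularity of the likelihood, and $D(y)=\gamma_{\mathcal F}(\tilde\mu,\tilde\mu^y)$. Their proof restricts the test functions to a centred subclass, splits the error in two, and estimates the distance between the two posteriors.

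We observe that these steps can all be omitted. The integrand of $U$ is a supremum of covariances. A covariance is quadratic in the prior, so its increment can be written down exactly. The increment has three terms, and the hypotheses bound each of them directly.

**Contributions.**

- **A short proof of prior stability.** Under the hypotheses of WLY, we prove (1) with $2D(y)$ replaced by the number $m=\sup_{f\in\mathcal F}|\int f\,d\tilde\mu|$ (Theorem 2). The resulting constant is always finite.
- **Necessity of the correction.** We do not prove (1) as printed, because it is false for each of the three metrics (Proposition 4). Where the centring step of WLY is valid, we obtain (1) without the term $2C_ED$ (Corollary 3).
- **Two further consequences.** The same method proves the likelihood theorem of WLY in full (Theorem 1). It also gives a Wasserstein bound for Gaussian noise that needs only second moments (Proposition 5).

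Section 2 describes earlier work, and Section 3 recalls the three metrics. Section 4 states the results, and Section 5 concludes. Proofs are in the appendices. The proof of the main theorem, in Appendix B, uses only Section 4.1 and the hypothesis.

## 2 Related Work

**Stability of design utilities.** Duong et al. (2022) studied the expected information gain under likelihood perturbations. Transport-based utilities were proposed by Helin et al. (2025) and Kerrigan et al. (2025), and the former proved likelihood and prior stability for the 1-Wasserstein utility with Gaussian noise.

The closest work is WLY, and we know of no other treatment of their theorem. Two of our ingredients are theirs. The covariance in (2) below is the quantity $A(f,y)$ in their proof of likelihood stability, and the two consequences of Assumption 1 that we use appear in their proof of prior stability. Our contribution is to use the covariance form for the prior as well.

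**Stability of posteriors.** Sprungk (2020) and Garbuno-Iñigo et al. (2023) bound the distance between posteriors by a distance between priors. The device of treating a test function times the likelihood as another test function already occurs in this literature. Such bounds have to control reciprocals of the evidence. In the expected utility the evidence cancels, so we need no result of this kind.

## 3 Integral Probability Metrics for BOED

### 3.1 The Three Function Classes

Write $P(f)=\int f\,dP$. A class $\mathcal F$ of measurable functions on the parameter space $\mathcal X$ defines the IPM (Müller, 1997)

$$
\gamma_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|P(f)-Q(f)|.
$$

Fix $x_0\in\mathcal X$. WLY consider the following classes.

1. **1-Wasserstein distance ($W_1$):** the 1-Lipschitz functions vanishing at $x_0$.
2. **Maximum Mean Discrepancy (MMD):** the unit ball of a reproducing kernel Hilbert space (RKHS) $\mathcal H_k$.
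3. **Energy Distance (ED):** the RKHS unit ball for the kernel $\frac12(\rho(x,x_0)+\rho(x',x_0)-\rho(x,x'))$, where $\rho$ is a semimetric of negative type. This gives the energy distance up to a factor $\sqrt2$ (Sejdinovic et al., 2013).

On $\mathcal X=[0,R]$, with the Euclidean distance and $x_0=0$, the first and third classes are

$$
\mathcal F_q=\{f\text{ absolutely continuous}: f(0)=0,\ \|f'\|_q\le1\},
$$

with $q=\infty$ and $q=2$ respectively. Put $\alpha=1-1/q$. Hölder's inequality and its equality case give $\gamma_{\mathcal F_q}(\delta_x,\delta_{x'})=|x-x'|^\alpha$.

### 3.2 Motivating Example: Centring Can Change the Metric

Lemma 4.1 of WLY asserts that the subclass

$$
\mathcal F_{\rm prior}=\{f\in\mathcal F:\tilde\mu(f)=0\}
$$

defines the same IPM as $\mathcal F$. Its proof assumes that $\mathcal F$ is closed under adding constants, which none of the three classes is.

For example, take $\mathcal F_q$ on $[0,1]$ and $\tilde\mu=\delta_1$. Every member of $\mathcal F_{\rm prior}$ vanishes at both $0$ and $1$, so this subclass cannot distinguish $\delta_0$ from $\delta_1$. The means $\tilde\mu(f)$ therefore have to be accounted for. This is the role of $m$.

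## 4 Stability Analysis

### 4.1 Setup and Notation

Fix a design and write $\ell_y(x)=p(y\mid x)$. Then $p(y)=\mu(\ell_y)$, $\int p(y)\,dy=1$, and $\mu^y(f)=\mu(f\ell_y)/p(y)$. Like WLY, we work with models for which the quantities involved are defined: test functions are integrable under the priors and almost all posteriors, the suprema we integrate are measurable, and the utilities are real numbers.

Let $\operatorname{Cov}_\mu(f,g)=\mu(fg)-\mu(f)\mu(g)$. Bayes' formula gives $p(y)\big(\mu^y(f)-\mu(f)\big)=\operatorname{Cov}_\mu(f,\ell_y)$, and the covariance vanishes if $p(y)=0$. Hence

$$
U=\int_{\mathcal Y}\sup_{f\in\mathcal F}\big|\operatorname{Cov}_\mu(f,\ell_y)\big|\,dy. \tag{2}
$$

We will combine (2) with the elementary inequality

$$
\Big|\sup_f|a_f|-\sup_f|b_f|\Big|\le\sup_f|a_f-b_f|. \tag{3}
$$

### 4.2 Likelihood Stability

Let $\omega(x)=\sup_{f\in\mathcal F}|f(x)|$ and $\bar\omega=\mu(\omega)$.

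**Theorem 1 (Likelihood stability).** *Let $\mathcal F$ be any class. Suppose the likelihoods $\ell_y$ and $\ell_y^*$ give utilities $U$ and $U^*$ under the prior $\mu$. Then*

$$
|U-U^*|\le\int_{\mathcal Y}\int_{\mathcal X}\gamma_{\mathcal F}(\delta_x,\mu)\,|\ell_y(x)-\ell^*_y(x)|\,\mu(dx)\,dy .
$$

*Moreover, $\gamma_{\mathcal F}(\delta_x,\mu)\le\omega(x)+\bar\omega$.*

*Proof.* See Appendix A.

With the larger weight $\omega+\bar\omega$, this is Theorem 4.1 of WLY. The smaller weight does not depend on the anchor $x_0$.

### 4.3 Prior Stability

The hypothesis is exactly Assumption 1 of WLY.

**Assumption 1.** *The class $\mathcal F$ is one of the three in Section 3.1. Set $e_y=\ell_y$ for MMD, and $e_y=\ell_y-\ell_y(x_0)$ for $W_1$ and ED. There are positive integrable functions $C_E$ and $C_L$ on $\mathcal Y$ such that, for almost every $y$,*

$$
e_y\in C_E(y)\,\mathcal F
\qquad\text{and}\qquad
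f\ell_y\in C_L(y)\,\mathcal F\quad\text{for all } f\in\mathcal F .
$$

**Theorem 2 (Prior stability).** *Let the priors $\mu$ and $\tilde\mu$ give utilities $U$ and $\tilde U$, and put $m=\sup_{f\in\mathcal F}|\tilde\mu(f)|$. Under Assumption 1,*

$$
|U-\tilde U|\le K\,\gamma_{\mathcal F}(\mu,\tilde\mu),
\qquad
K=1+\int_{\mathcal Y}\big(C_L(y)+m\,C_E(y)\big)\,dy<\infty .
$$

*Proof.* See Appendix B.

The number $m$ depends on neither the data nor the likelihood. It equals $\int d(x,x_0)\,\tilde\mu(dx)$ for $W_1$, and it is at most $\sup_x\sqrt{k(x,x)}$ for MMD. Thus, once Assumption 1 holds, no sub-Gaussian tail condition is needed for a finite constant.

Assumption 1 remains true when $C_L$ is enlarged to $C_L+mC_E$. Theorem 2 therefore shows that (1) always holds for *some* admissible pair $(C_E,C_L)$, depending on $\tilde\mu$. What fails is the assertion for *every* admissible pair. In the following cases no enlargement is needed.

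**Corollary 3 (Recovering the published constant).** *Suppose Assumption 1 holds, together with one of these conditions:*

- *(a) $\mathcal F_{\rm prior}$ defines the same IPM as $\mathcal F$;*
- *(b) $\mathcal F=\mathcal F_q$ on $[0,R]$, and $C_L(y)\ge\|\ell_y\|_\infty+R^\alpha\|\ell_y'\|_q$ for almost every $y$.*

*Then*

$$
|U-\tilde U|\le\Big(1+\int_{\mathcal Y} C_L(y)\,dy\Big)\gamma_{\mathcal F}(\mu,\tilde\mu)\le\bar K\,\gamma_{\mathcal F}(\mu,\tilde\mu).
$$

*Proof.* See Appendix C.

Condition (a) is the conclusion of the anchoring lemma on which the original proof rests. Condition (b) covers the $W_1$ and ED constants in Proposition 4.1 of WLY. For the Matérn constants in that proposition, Appendix C shows that $K\le1+2\int C_L$, which gives (1) up to a factor of two.

### 4.4 Understanding $m$ and $D(y)$

The quantity $D(y)$ sees the likelihood only where $\tilde\mu$ has mass. An experiment can be uninformative under $\tilde\mu$, so that $D\equiv0$, and yet informative under a nearby prior. This is why $D$ cannot take the place of $m$.

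**Proposition 4 (Failure of (1), and sharpness).** *Consider scalar models $y=G(x)+\eta$ with $\eta\sim\mathcal N(0,1)$.*

- *(i) For each of $W_1$, ED and MMD, there is a family of such models and priors satisfying Assumption 1 along which $\bar K$ is a fixed finite number, while $|U-\tilde U|/\gamma_{\mathcal F}(\mu,\tilde\mu)\to\infty$.*
- *(ii) For $W_1$ and ED, Theorem 2 becomes false if $K$ is replaced by $cK$ for any fixed $c<1$.*

*Proof.* See Appendix C.

A concrete instance for $W_1$ on $[0,1]$ is

$$
G(x)=\min(20x,1),\qquad \mu=\tfrac12(\delta_0+\delta_1),\qquad\tilde\mu=\tfrac12(\delta_{1/20}+\delta_1).
$$

Here the ratio exceeds $7$, while $\bar K<5$. Section 4.4 of WLY also uses the symbol $D(y)$ for $\gamma_{\mathcal F}(\mu^y,\tilde\mu^y)$. Appendix C shows that (1) fails under that reading too.

The covariance identity is also useful when Assumption 1 is unavailable.

**Proposition 5 (Gaussian noise and second moments).** *Let $\mathcal X$ be a separable Hilbert space, and let $y=G(x)+\eta\in\mathbb R^d$ with $\eta\sim\mathcal N(0,\Gamma)$ and $\Gamma$ invertible. Suppose that $\Gamma^{-1/2}G$ is $L$-Lipschitz and that $\mu,\tilde\mu$ have finite second moments. Put $v^2=\iint\|x-x'\|^2\,\tilde\mu(dx)\,\tilde\mu(dx')$. Then the $W_1$ utilities satisfy*

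$$
|U-\tilde U|\le W_1(\mu,\tilde\mu)+(1+Lv)\,W_2(\mu,\tilde\mu).
$$

*Proof.* See Appendix C.

Helin et al. (2025, Theorem 3.5(ii)) prove a bound of this form for sub-Gaussian priors, with $L$ small relative to their tail decay. Their theorem also bounds the averaged distance between posteriors, which we do not address.

## 5 Conclusion

An IPM utility is an integrated supremum of covariances. Linearity of the covariance in the likelihood gives likelihood stability, and its three-term increment in the prior gives prior stability. The calculation also identifies the constant, which involves the means of the test functions under the approximate prior.

**Future Work.** The argument uses a fixed class of test functions. It does not directly apply to the squared 2-Wasserstein utility, and a comparably short treatment of that case would be useful.

## Appendix A. Proof of Likelihood Stability

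*Proof of Theorem 1.* For every $f\in\mathcal F$,

$$
\operatorname{Cov}_\mu(f,\ell_y)-\operatorname{Cov}_\mu(f,\ell^*_y)=\mu\big((f-\mu(f))(\ell_y-\ell_y^*)\big),
$$

and $\sup_f|f(x)-\mu(f)|=\gamma_{\mathcal F}(\delta_x,\mu)\le\omega(x)+\bar\omega$. Apply (2) and (3). ∎

## Appendix B. Proof of Prior Stability

*Proof of Theorem 2.* Put $\nu=\mu-\tilde\mu$ and $\gamma=\gamma_{\mathcal F}(\mu,\tilde\mu)$. Expanding the two covariances gives

$$
\operatorname{Cov}_\mu(f,\ell_y)-\operatorname{Cov}_{\tilde\mu}(f,\ell_y)
=\nu(f\ell_y)-p(y)\,\nu(f)-\tilde\mu(f)\,\nu(\ell_y). \tag{4}
$$

Since $\nu$ annihilates constants, $\nu(\ell_y)=\nu(e_y)$. By Assumption 1, for almost every $y$ and all $f\in\mathcal F$, the three terms are bounded in absolute value by $C_L(y)\gamma$, $p(y)\gamma$ and $mC_E(y)\gamma$. So (2) and (3) give

$$
|U-\tilde U|\le\gamma\int_{\mathcal Y}\big(C_L(y)+p(y)+mC_E(y)\big)\,dy=K\gamma .
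$$

Finally, $m<\infty$. Indeed, $\mathcal F$ is the unit ball of a Banach space of $\tilde\mu$-integrable functions in which norm convergence implies pointwise convergence. The natural map from this space to $L^1(\tilde\mu)$ therefore has closed graph, and so is bounded. ∎

## Appendix C. Proofs of the Complementary Results

Nothing in this appendix is needed for Theorems 1 and 2. We keep the notation $\nu$ and $\gamma$. With $g=f-\tilde\mu(f)$, the right side of (4) equals

$$
\nu(g\ell_y)-p(y)\,\nu(f). \tag{5}
$$

### Proof of Corollary 3

In case (a), formula (2) holds for both priors with $\mathcal F_{\rm prior}$ in place of $\mathcal F$. On this subclass the third term of (4) is zero, and the other two are bounded as before.

In case (b), $\|g\|_\infty\le R^\alpha$ and $\|g'\|_q\le1$. The product rule gives $\|(g\ell_y)'\|_q\le C_L(y)$, so $g\ell_y$ differs by a constant from an element of $C_L(y)\mathcal F_q$. Thus (5) is at most $(C_L(y)+p(y))\gamma$ in absolute value. Apply (2) and (3). ∎

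**The Matérn constants.** In the example of WLY, one has

$$
c_1\|f\|_{H^s}\le\|f\|_{\mathcal H_k}\le c_2\|f\|_{H^s},
\qquad
\|f_1f_2\|_{H^s}\le A_s\|f_1\|_{H^s}\|f_2\|_{H^s},
$$

and their constants satisfy $C_L=(A_s/c_1)C_E$. Point evaluation is bounded on $H^s$, so $|f(x)|^n\le C_xA_s^{n-1}\|f\|_{H^s}^n$ for all $n\ge1$. Taking $n$th roots and letting $n\to\infty$ gives $|f(x)|\le A_s/c_1$ for $f\in\mathcal F$. Hence $mC_E\le C_L$, and $K\le1+2\int C_L$.

### Proof of Proposition 4

Let $\phi$ be the standard normal density. For $0<\theta\le1$, define

$$
a(y)=\max_{0\le t\le\theta}\phi(y-t),\qquad
b(y)=\max_{0\le t\le\theta}|\phi'(y-t)|,\qquad
\tau_\theta=\int_{\mathbb R}|\phi(y)-\phi(y-\theta)|\,dy .
$$

The functions $a$ and $b$ are positive and integrable.

*Part 1: A common construction.* Suppose we have a map $G:\mathcal X\to[0,\theta]$, a point $z$, and probability measures $P,Q$ such that

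$$
G=0\quad P\text{-a.s.},\qquad G=\theta\quad Q\text{-a.s.},\qquad G(z)=\theta .
$$

The likelihood is $\ell_y(x)=\phi(y-G(x))$. For $0<\varepsilon<1$, set

$$
\mu=(1-\varepsilon)\delta_z+\varepsilon P,\qquad
\tilde\mu=(1-\varepsilon)\delta_z+\varepsilon Q .
$$

Each $\ell_y$ is constant $\tilde\mu$-almost surely. Therefore $\tilde\mu^y=\tilde\mu$, $\tilde U=0$, $D\equiv0$ and $\bar K=1+\int C_L$. On the other hand,

$$
\operatorname{Cov}_\mu(f,\ell_y)=\varepsilon(1-\varepsilon)\big(P(f)-f(z)\big)\big(\phi(y)-\phi(y-\theta)\big).
$$

Since $\gamma=\varepsilon\,\gamma_{\mathcal F}(P,Q)$, formula (2) yields

$$
\Lambda:=\frac{|U-\tilde U|}{\gamma}
=(1-\varepsilon)\,\tau_\theta\,\frac{\gamma_{\mathcal F}(P,\delta_z)}{\gamma_{\mathcal F}(P,Q)}. \tag{6}
$$

*Part 2: $W_1$ and ED.* Take $\mathcal F_q$ on $[0,1]$. For $0<h<1$, let

$$
G(x)=\theta\min(x/h,1),\qquad z=1,\qquad P=\delta_0,\qquad Q=\delta_h .
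$$

Then $|\ell_y'|\le\theta b(y)h^{-1}\mathbf 1_{[0,h]}$ almost everywhere, so $\|\ell_y'\|_q\le\theta b(y)h^{-\alpha}$. Every $f\in\mathcal F_q$ satisfies $|f|\le h^\alpha$ on $[0,h]$. Hence

$$
\|(f\ell_y)'\|_q\le\|f'\ell_y\|_q+\|f\ell_y'\|_q\le a(y)+\theta b(y).
$$

Both $e_y$ and $f\ell_y$ vanish at $0$, so Assumption 1 holds with

$$
C_E=\theta h^{-\alpha}b,\qquad C_L=a+\theta b .
$$

Thus $\bar K$ does not depend on $h$, whereas (6) gives $\Lambda=(1-\varepsilon)\tau_\theta h^{-\alpha}\to\infty$ as $h\to0$.

The instance in Section 4.4 has $q=\infty$, $\theta=1$, $\varepsilon=1/2$ and $h=1/20$. There $\Lambda=10\tau_1=20\int_{-1/2}^{1/2}\phi>7$. Applying

$$
\max_{0\le t\le1}|u(y-t)|\le|u(y)|+\int_0^1|u'(y-t)|\,dt
$$

to $u=\phi$ and $u=\phi'$ gives

$$
\bar K\le2+2\|\phi'\|_1+\|\phi''\|_1=2+4\phi(0)+4\phi(1)<5 .
$$

*Part 3: MMD.* Let $k$ be a translation-invariant kernel on $\mathbb R$ with $k(x,x)=1$ and $k(x,x')\to0$ as $|x-x'|\to\infty$. Gaussian and Matérn kernels qualify. Let $\mathcal X$ consist of $2n+1$ points, spaced so widely that the Gram matrix $S$ has all its eigenvalues in $[1/2,2]$.

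Call one point $z$. Let $P$ be uniform on $n$ of the others, and $Q$ uniform on the remaining $n$. Define $G$ as required in Part 1. Viewing functions and measures as vectors, we have

$$
\|f\|_{\mathcal H_k}^2=f^\top S^{-1}f,\qquad
\gamma_{\mathcal F}(P,Q)^2=(P-Q)^\top S(P-Q).
$$

Both norms are within a factor $\sqrt2$ of the Euclidean norm. Since $0\le\ell_y\le a(y)$, Assumption 1 holds with $C_L=2a$ and $C_E=\sqrt{4n+2}\,a$. So $\bar K$ does not depend on $n$.

However, $\gamma_{\mathcal F}(P,\delta_z)\ge1/\sqrt2$ and $\gamma_{\mathcal F}(P,Q)\le2/\sqrt n$. By (6), $\Lambda\ge(1-\varepsilon)\tau_\theta\sqrt{n/8}\to\infty$. This completes (i).

*Part 4: Sharpness.* In Part 2 we have $m\le1$, so

$$
K\le1+\int(a+\theta b)+\theta h^{-\alpha}\int b,
\qquad
\liminf_{h\to0}\frac{\Lambda}{K}\ge(1-\varepsilon)\,\frac{\tau_\theta/\theta}{\int b}.
$$

As $\theta\to0$, both $\tau_\theta/\theta$ and $\int b$ tend to $\|\phi'\|_1$. This follows from dominated convergence, with majorant $\max_{0\le t\le1}|\phi'(y-t)|$. Taking $\varepsilon$ and $\theta$ small, and then $h$ small, proves (ii). ∎

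**The other reading of $D$.** In Parts 2 and 3, fix $h$ or $n$ so that $\Lambda>2+\int C_L$ for all $\varepsilon\le1/2$. As $\varepsilon\to0$, both $\mu^y$ and $\tilde\mu^y$ tend to $\delta_z$ in total variation, for every $y$. All test functions are bounded by $1$, and $C_E$ is integrable and independent of $\varepsilon$. Dominated convergence gives

$$
\int C_E(y)\,\gamma_{\mathcal F}(\mu^y,\tilde\mu^y)\,dy\to0 .
$$

So for small $\varepsilon$, inequality (1) also fails with $D(y)=\gamma_{\mathcal F}(\mu^y,\tilde\mu^y)$.

### Proof of Proposition 5

Whitening and rotating the noise reduces the $L^1$ distance between two likelihoods to one dimension. With $\theta=\|\Gamma^{-1/2}(G(x)-G(x'))\|$,

$$
\int|\ell_y(x)-\ell_y(x')|\,dy=\int_{\mathbb R}|\phi(t)-\phi(t-\theta)|\,dt\le\theta\|\phi'\|_1\le L\|x-x'\|.
$$

Let $(X,\tilde X)$ be any coupling of $\mu$ and $\tilde\mu$. Put $r(x)=\int\|x-x'\|\,\tilde\mu(dx')$, so that $\mathbb E\,r(\tilde X)^2\le v^2$ by Jensen's inequality. If $f$ is 1-Lipschitz, then so is $g=f-\tilde\mu(f)$, and $|g|\le r$. Therefore

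$$
|\nu(g\ell_y)|\le\mathbb E\Big[\|X-\tilde X\|\,\ell_y(X)+r(\tilde X)\,|\ell_y(X)-\ell_y(\tilde X)|\Big].
$$

The right side does not depend on $f$. By Tonelli's theorem and the Cauchy–Schwarz inequality, its integral over $y$ is at most $(1+Lv)\big(\mathbb E\|X-\tilde X\|^2\big)^{1/2}$. The other term of (5) contributes at most $W_1(\mu,\tilde\mu)$. Apply (2) and (3), and take the infimum over couplings. ∎
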